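# Worst-Case Convergence of Fast Learning in ART1: Linear for L(1−ρ) < 1, Exponential for L(1−ρ) > 1

Claude

*Autonomous unpublished manuscript*

We study how many list presentations a fast learning ART1 network needs to stabilize its recognition codes. The network has $M$ input nodes, vigilance $\rho$, bottom-up parameter $L$, and enough category nodes. If $L(1-\rho)<1$, a size-$l$ pattern needs at most $\min\{l,\lceil\rho(M-1)\rceil\}$ list presentations, and this is the exact worst case when the initial bottom-up traces are small. For every fixed pair with $L(1-\rho)>1$, the worst case is exponential in $M$, even for lists with only two pattern sizes.

## 1 Introduction

ART1 is the neural network of Carpenter and Grossberg (1987) for clustering binary patterns. Georgiopoulos, Heileman, and Huang (1990) proved that, with fast learning, it stabilizes the code of a size-$l$ pattern within $l$ presentations of the input list. (The size of a pattern is its number of ones.) In 1991 they obtained the bound $m$, the number of distinct pattern sizes in the list. Both results concern small values of the parameter $L$, and neither bound involves the vigilance $\rho$. The 1990 theorem requires $L\le 1+1/n$, where $n$ is the largest pattern size.

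This paper treats fast learning with enough category nodes, and shows that the worst case is governed by the product $L(1-\rho)$.

When $L(1-\rho)<1$, and also when $L\le 1+1/n$, the code of a size-$l$ pattern stabilizes within
$$\min\{l,\ m,\ \lceil\rho n\rceil\}$$
list presentations, in any order of presentation. Over lists with sizes at most $n$, the worst case is exactly $\min\{l,\lceil\rho n\rceil\}$, provided that the initial bottom-up traces are small or the input dimension $M$ is at least $n+L/\rho$.

When $L$ and $\rho$ are fixed with $L(1-\rho)>1$, no bound in terms of $l$, $m$, and $n$ exists. For all sufficiently large $n$ and all $M>n$, the worst case is $(eM/n)^{\Theta(n)}$ list presentations. The lower bound uses two pattern sizes and a fixed cyclic order. For example, with $L=2$ the worst case is linear in $M$ for every $\rho>1/2$ and exponential in $M$ for every $\rho<1/2$.

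Section 2 gives the model, an example that attains the linear bound, and a comparison with earlier work. Section 3 contains the theorems and their proofs, and Section 4 concludes.

## 2 Model — Preliminaries

We use the standard fast learning description of ART1 (Carpenter and Grossberg 1987; see also Brito da Silva et al. 2019, Section 2.1.1). The input layer $F_1$ has $M$ nodes. We write $[k]=\{1,\dots,k\}$ and identify binary vectors with subsets of $[M]$. The parameters satisfy $L>1$ and $0<\rho\le1$, and we put
$$\alpha=L-1,\qquad q=\frac{\alpha}{\alpha+1}=1-\frac1L .$$
Thus $L(1-\rho)<1$ is equivalent to $\rho>q$.

Each node of the category layer $F_2$ holds a *template* $V\subseteq[M]$. Initially all nodes are *uncommitted* and hold $[M]$. Their bottom-up traces are positive and at most $L\beta$, where $\beta\le1/(\alpha+M)$.

When a pattern $I$ is presented, the *score* of a node is its bottom-up input divided by $L$. A committed node with template $V$ has score $|I\cap V|/(\alpha+|V|)$. An uncommitted node has score at most $\beta|I|$, and its score for $I$ is constant while it stays uncommitted. Nodes are searched by decreasing score, and ties are broken by an arbitrary fixed ordering of the nodes.

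The *threshold* of $I$ is $\theta(I)=\lceil\rho|I|\rceil$. A node, or its template $V$, is *eligible* for $I$ if it passes the vigilance test $|I\cap V|\ge\theta(I)$. The first eligible node in the search *codes* $I$. It is committed from then on, and its template becomes $I\cap V$.

The input list is a finite set of patterns. A *list presentation* presents each of them once, and the order may vary from one list presentation to the next. Throughout the paper we assume:

**A1:** The network follows the fast learning rules above.

**A2:** Every pattern in the list satisfies $1\le|I|\le n$, where $n\le M-1$.

**A3:** An uncommitted node is always available.

Theorem 1 uses one more assumption:

**A4:** Every pattern in the list satisfies $\theta(I)>q|I|$.

A4 holds for every list if $L(1-\rho)<1$. It also holds for every $\rho$ under the 1990 hypothesis $L-1\le|I|^{-1}$, because then $q|I|\le1/L<1$.

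It is convenient to replace the score by the *cost* $(1/\text{score})-1$, so that nodes are searched by increasing cost. A committed node with template $V$ has cost
$$\frac{\alpha+|V\setminus I|}{|I\cap V|}, \tag{2.1}$$
which is infinite if $I\cap V$ is empty. The cost of an uncommitted node is at least the value of (2.1) at $V=[M]$.

A template $V\subseteq I$ is a *subset template* of $I$. At a given presentation, $I$ is *passive* if it is coded by a subset template, in which case nothing changes. Otherwise $I$ is *active*, and we say that it *writes* the template $I\cap V$, a proper subset of $V$. A template written by $I$ has size at least $\theta(I)$.

A pattern has *direct access* to a node if that node is searched first and codes it. Let $\tau(I)$ be the least $t$ for which some node has two properties: its template never changes after list presentation $t$, and $I$ has direct access to it in every later list presentation. In this notation the 1990 bound reads $\tau(I)\le|I|$.

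The following example shows that the bound of Theorem 1 is attained. It is a padded version of the nested list that Georgiopoulos et al. (1990) used for $\rho=1$, and it relies on Lemmas 1 and 2 of Section 3.

**Example.** Suppose that $L(1-\rho)<1$ or $L\le1+1/n$, so that A4 holds. Suppose also that
$$1/\beta>n+L/\rho. \tag{2.2}$$
This is automatic if $M\ge n+L/\rho$. For any $M>n$, it holds if the initial traces are small enough.

Put $K=\lceil\rho n\rceil$, and for $1\le k\le n$ define
$$p_k=\min\{n,\lfloor k/\rho\rfloor\},\qquad P_k=[p_k+1]\setminus\{k+1\}.$$
Then $|P_k|=p_k\ge k$ and $P_k\cap[k+1]=[k]$. Every positive integer $k$ satisfies
$$\lceil\rho\lfloor k/\rho\rfloor\rceil=k, \tag{2.3}$$
so $\theta(P_k)=\min\{k,K\}$. Fix $l$ with $1\le l\le n$. Present the list cyclically in the order $P_n,\dots,P_1$, inserting the pattern $[l]$ just after $P_l$ unless $P_l=[l]$.

We claim that, for $1\le t\le K$, the committed templates at the start of list presentation $t$ are $[1],\dots,[t-1]$. This is clear for $t=1$. Assume it for $t$. None of these templates is eligible for a pattern $P_k$ with $k\ge t$, so $P_n=[n]$ commits a new node.

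Suppose that this node holds $[k+1]$ when $P_k$ arrives, where $t\le k<n$. It is eligible and has score $k/(k+L)$. This score exceeds $\beta p_k$, since $p_k(k+L)/k\le n+L/\rho<1/\beta$. So the node codes $P_k$ and then holds $[k]$. After $P_t$ it holds $[t]$.

Each $P_k$ with $k<t$ has the eligible subset template $[k]$ and is passive by Lemma 1. An inserted pattern $[l]$ finds a template equal to itself and is passive too. This proves the claim.

For $t=\min\{l,K\}$, the pattern $[l]$ is coded in list presentation $t$ by the node committed during that same list presentation. (If $[l]$ was inserted, this follows from Lemma 2.) Hence
$$\tau([l])\ge\min\{l,\lceil\rho n\rceil\}. \tag{2.4}$$

The closest earlier results are the bounds $l$ and $m$ of Georgiopoulos et al. (1990, 1991). Theorem 1 contains both. It keeps the idea of the 1990 proof that stability spreads upward from small templates, but it orders the patterns by threshold and overlap instead of size.

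For larger $L$, Georgiopoulos et al. (1992) studied the conjecture of Carpenter and Grossberg that $N$ patterns are learned in $N$ cyclic list presentations when $F_2$ has at least $N$ nodes. They showed that it fails for certain large values of $L$. Theorem 2 concerns pattern size and dimension rather than $N$, and it applies whenever $L(1-\rho)>1$.

For the related Fuzzy ART network, bounds on the number of list presentations were given by Huang et al. (1995), and by Georgiopoulos et al. (1999) for a variant with a very large choice parameter. To our recollection, the inequality $\alpha\le\rho/(1-\rho)$ already appears in Huang et al. (1995), as a condition for learning patterns of a single size in one list presentation, and so does the fact that templates are distinct. We claim neither as new. The contribution here is the exact worst case for arbitrary sizes on one side of this boundary, and the exponential worst case everywhere on the other side.

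## 3 Results

We begin with three lemmas. The first two are elementary facts about the search, valid under A1–A3.

**Lemma 1.** *Suppose that $I$ has an eligible subset template $V$ when it is presented. If $I$ is active and writes $W$, then $|V|\le q|W|$. In particular, under A4 a pattern with an eligible subset template is passive.*

*Proof.* The template of the coding node is not contained in $I$, so its cost is at least $(\alpha+1)/|W|$. It is searched before $V$, whose cost is $\alpha/|V|$. Hence $(\alpha+1)/|W|\le\alpha/|V|$, which is the first assertion. It implies $\theta(I)\le|V|\le q|I|$, which A4 forbids. □

**Lemma 2.** *A passive pattern $I$ has direct access to the first node, in the fixed ordering, among those holding a largest subset template of $I$. Consequently, if no subset of $I$ is written after list presentation $t$, then $\tau(I)\le t$.*

*Proof.* Let $V\subseteq I$ be the template that codes $I$. Its node precedes all other eligible nodes in the search. An ineligible template $U$ has $|I\cap U|<|V|$, so its cost exceeds $\alpha/|V|$. Thus the access is direct. Subset templates are searched by decreasing size, which identifies the node.

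Now suppose that no subset of $I$ is written after list presentation $t$. From then on $I$ is passive, no subset template of $I$ appears, and no subset template of $I$ is altered. So $I$ always accesses the same node, and the template of that node is constant. □

The third lemma is the greedy code construction of Gilbert (1952).

**Lemma 3.** *Let $1\le k\le\lambda$ and $Q\ge 2$ be integers. Over an alphabet of $Q$ letters there are at least $Q^k2^{-\lambda}$ words of length $\lambda$, any two of which agree in fewer than $k$ positions.*

*Proof.* A word agrees in $k$ or more positions with at most $\binom{\lambda}{k}Q^{\lambda-k}\le2^\lambda Q^{\lambda-k}$ words, itself included. Choose a word, discard all such words, and repeat. □

For patterns $I,J$ in the list, write $J\prec I$ if $\theta(J)<\theta(I)$ and $|I\cap J|\ge\theta(J)$. Let $h(I)$ be the largest number of terms in a sequence $J_1\prec\dots\prec J_k=I$. Let $r(l)$ be the number of distinct thresholds in the list that are at most $l$, and let $m$ be the number of distinct pattern sizes.

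**Theorem 1.** *Under A1–A4, every pattern $I$ in the list satisfies:*

**T1:** *$I$ is passive in all list presentations after the first $h(I)$.*

**T2:** *With $J$ ranging over the list,*
$$\tau(I)\ \le\ \max\{h(J):|I\cap J|\ge\theta(J)\}\ \le\ r(|I|)\ \le\ \min\{|I|,\,m,\,\lceil\rho n\rceil\}.$$

**Proof of T1.** We show that a pattern $I$ active in list presentation $t$ has $h(I)\ge t$. The proof is by induction over the individual pattern presentations, in order of time. The case $t=1$ is trivial.

Let $t\ge2$, and consider the node that coded $I$ in list presentation $t-1$. Just afterward, it held a subset of $I$ of size at least $\theta(I)$. When $I$ returns, the node holds some $W\subseteq I$. Since $I$ is active, Lemma 1 gives $|W|<\theta(I)$.

Therefore $W$ was written between the two presentations of $I$, by some pattern $J$. We have $W\subseteq I\cap J$ and $\theta(J)\le|W|<\theta(I)$, so $J\prec I$. The pattern $J$ was active at an earlier time, in list presentation $t-1$ or $t$. By induction $h(J)\ge t-1$, and so $h(I)\ge t$.

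**Proof of T2.** Let $H$ be the maximum in the statement. If $J$ writes a subset of $I$, then $|I\cap J|\ge\theta(J)$. By T1, this can happen only in the first $H$ list presentations. Lemma 2 gives $\tau(I)\le H$.

A sequence ending at such a $J$ has strictly increasing thresholds, all at most $\theta(J)\le|I|$. Hence $H\le r(|I|)$. Finally, thresholds are integers between $1$ and $\lceil\rho n\rceil$, and patterns of equal size have equal thresholds. This gives the last inequality. □

*Note:* Suppose that ties are resolved first in favor of the smaller template, and only then by the fixed ordering. Equality in Lemma 1 would mean a tie won by a template larger than $V$, so the inequality becomes strict. The same proofs then work with $\theta(I)\ge q|I|$ in place of A4. With this tie rule, Theorem 1 therefore also covers $L(1-\rho)=1$.

The next theorem describes the other side of the boundary.

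**Theorem 2.** *Fix $L$ and $\rho$ with $L(1-\rho)>1$. There are constants $c>0$ and $n_0$, depending only on $L$ and $\rho$, such that the following hold under A1–A3 whenever $n_0\le n\le M-1$:*

**T3:** *There is a list with exactly two pattern sizes, and a fixed cyclic order of presentation, for which some pattern $I$ has $\tau(I)\ge(eM/n)^{cn}$.*

**T4:** *For every list and all orders of presentation, every pattern $I$ has $\tau(I)\le n(eM/n)^n$.*

**Proof of T3.** The construction alternates two effects. A pattern that loses its template shortens a second template by one component. The shortened template attracts a pattern that had been passive, and that pattern shortens it again. This makes a further pattern lose its template, and the process repeats.

In Step 1 we choose the parameters, and in Step 2 we define the list. Step 3 shows that the first list presentation installs the required templates. Step 4 shows that the process advances by one stage per list presentation.

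**Step 1. Parameters.** Since $\rho<q$, we can fix $\sigma$ with
$$\max\Big\{\rho,\frac{\alpha}{\alpha+2}\Big\}<\sigma<\frac{\alpha}{\alpha+1}.$$
Put
$$\delta=\sigma-\rho,\qquad \varepsilon=\min\Big\{\frac{\rho^2}{2},\ \frac{\rho}{54e\,2^{9/(\rho\delta)}}\Big\},\qquad c=\frac{\delta\varepsilon}{2},$$
and define the integers
$$K=\lfloor\varepsilon n\rfloor,\quad s=\lceil\sigma K\rceil,\quad g=\lfloor\rho K\rfloor,\quad p=\lfloor s/\rho\rfloor,\quad p'=\lfloor K/\rho\rfloor .$$
Choose $n_0\ge2\alpha/\rho$ so large that, for $n\ge n_0$, we have $K\ge\max\{2,\varepsilon n/2\}$ and
$$\frac{\alpha+1}{K-1}<\frac{\alpha}{s}<\frac{\alpha+2}{K-1}, \tag{3.1}$$
$$p\ge K+2,\qquad p'\ge2K+2-g. \tag{3.2}$$
This is possible: (3.1) follows for large $K$ from $s/K\to\sigma$, and (3.2) follows from $\sigma/\rho>1$ and $1/\rho>2-\rho$.

We have $s-g\ge\delta K>0$, and (3.1) gives $s<K-1$. Hence $g\le K-3$ and $p'\ge K+5$.

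All patterns will be either *small*, of size $p$, or *large*, of size $p'$. By (2.3), their thresholds are $s$ and $K$ respectively. Also $p<p'\le\rho n/2$, so A2 holds and $\alpha+p'\le\rho n$. An eligible committed node therefore has score at least
$$\frac{\rho|I|}{\alpha+p'}\ge\frac{|I|}{n}>\beta|I|.$$
So a pattern commits a new node exactly when no committed node is eligible for it.

Let $\lambda=9p'$ and $Q=\lfloor M/(3\lambda)\rfloor$. Since $\lambda\le9K/\rho\le9\varepsilon n/\rho$,
$$\frac{M}{3\lambda}\ge\frac{\rho M}{27\varepsilon n}\ge2\cdot2^{9/(\rho\delta)}\frac{eM}{n},\qquad\text{and so}\qquad Q\ge2^{9/(\rho\delta)}\frac{eM}{n}.$$
Lemma 3 with $k=s-g$ gives words $u_1,\dots,u_G$ of length $\lambda$ over $[Q]$, where
$$G\ge Q^{\delta K}2^{-9K/\rho}\ge(eM/n)^{\delta K}\ge(eM/n)^{cn}. \tag{3.3}$$

**Step 2. The list.** We have $g+2\lambda Q\le3\lambda Q\le M$. So we can place in $[M]$ a set $C$ of size $g$ and, disjoint from it, a copy of $\{0,1\}\times[\lambda]\times[Q]$. For $1\le i\le G$, define the block
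$$Z_i=\{(i\bmod2,\ k,\ u_i(k)):k\in[\lambda]\}.$$
Blocks whose indices have opposite parity are disjoint. Any two different blocks share fewer than $s-g$ components.

Inside $Z_i$, choose the following pairwise disjoint objects:

- a set $B_i$ of size $K-1-g$;
- six components $a_i,b_i,x_i,y_i,d_i,d_i'$;
- eight *reservoirs*, each of size $p'$.

They fit because $K+5+8p'\le\lambda$. Let $D_i=C\cup B_i$, which has size $K-1$, and choose $E_i\subseteq D_i$ of size $s-1$. Define
$$S_i=E_i\cup\{x_i\},\qquad U_i=D_i\cup\{a_i,b_i\},\qquad U_i'=D_i\cup\{b_i\},$$
$$R_i=D_i\cup\{y_i,d_i,d_i'\},\qquad R_i'=D_i\cup\{y_i\}.$$

The list consists of $G$ groups. Each pattern of group $i$ is a *small copy* or a *large copy* of a given set. This means that the set is padded to size $p$ or $p'$ from a reservoir in $Z_i$, with a different reservoir for each pattern of the group. Group $i$ contains:

- six *helpers*, which are, in order, two small copies of $S_i$, two small copies of $U_i$, and two large copies of $R_i$ (in group 1, we use copies of $U_1'$ in place of $U_1$);
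- a small copy $X_i$ of $D_i\cup\{x_i\}$;
- if $i<G$, a large copy $Y_i$ of $U_i\cup\{y_i\}\cup U_{i+1}'$.

The last of these sets has size $2K+2-g$. By (3.2) and $p'\ge K+5$, all the copies exist. Every list presentation uses the same order: all the helpers, group by group; then $X_1,\dots,X_G$; then $Y_1,\dots,Y_{G-1}$.

A node committed by a helper of group $j$ will be called a node of group $j$. Its template always lies in $C\cup Z_j$. If $j\ne i$, then $X_i$ and the helpers of group $i$ each meet $C\cup Z_j$ in fewer than $g+(s-g)=s$ components. The same is true of $Y_i$ if $j\notin\{i,i+1\}$, because one of $Z_i,Z_{i+1}$ is disjoint from $Z_j$.

Hence, among the nodes of all groups, only those of group $i$ can be eligible for $X_i$ or for a helper of group $i$. Only those of groups $i$ and $i+1$ can be eligible for $Y_i$.

**Step 3. The helpers.** Consider group $i$ in the first list presentation. The first copy of $S_i$ commits a node, and the second reduces its template to $S_i$.

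The next two helpers meet $S_i$ in only $s-1$ components. So they commit a second node and reduce its template to $U_i$, or to $U_1'$ if $i=1$.

The copies of $R_i$ have threshold $K$ and meet the two existing templates in $s-1$ and $K-1$ components. So they commit a third node and reduce its template to $R_i$.

Call a later state of the network *regular* if these $3G$ nodes are the only committed ones and, in every group $i$:

- the first node holds $S_i$;
- the second node holds $U_i$, $U_i'$, or $D_i$;
- the third node holds $R_i$ or $R_i'$.

In a regular state every helper is passive. For a copy of $S_i$, the only eligible committed node is the first node of its group, which holds a subset template. For a copy of $R_i$, the same is true of the third node. For the other two helpers, the first node is ineligible and the third has cost at least $(\alpha+1)/(K-1)$, while the second holds a subset template of cost at most $\alpha/(K-1)$.

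**Step 4. One stage per list presentation.** Formula (2.1) gives the following costs. A dash means that the template is ineligible.

| Template | Cost for $X_i$ | Cost for $Y_i$ |
|---|---|---|
| $S_i$ | $\alpha/s$ | – |
| $U_i$ | $(\alpha+2)/(K-1)$ | $\alpha/(K+1)$ |
| $U_i'$ | $(\alpha+1)/(K-1)$ | $\alpha/K$ |
| $D_i$ | $\alpha/(K-1)$ | – |
| $R_i$ | $(\alpha+3)/(K-1)$ | $(\alpha+2)/K$ |
| $R_i'$ | $(\alpha+1)/(K-1)$ | $\alpha/K$ |
| $U_{i+1}$ | – | $(\alpha+1)/K$ |
| $U_{i+1}'$ | – | $\alpha/K$ |

The sets $S_{i+1}$, $D_{i+1}$, $R_{i+1}$, and $R_{i+1}'$ meet $Y_i$ in at most $K-1$ components. So, by Step 2, in a regular state the table includes every committed template that is eligible for $X_i$ or $Y_i$.

We claim that for $1\le t\le G$, once the helpers of list presentation $t$ have been presented, the state is regular and:

(a) the second node of group $i$ holds $D_i$ if $i<t$, holds $U_i'$ if $i=t$, and holds $U_i$ if $i>t$;

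(b) the third node of group $i$ holds $R_i'$ if $i\le t-2$, and holds $R_i$ otherwise.

Step 3 proves this for $t=1$. Assume it for $t$, and follow the rest of that list presentation. By the table and (3.1):

- For $i<t$, the pattern $X_i$ chooses $D_i$ and is passive.
- The pattern $X_t$ prefers $U_t'$ to $S_t$ and $R_t$. It writes $D_t$.
- For $i>t$, the pattern $X_i$ prefers $S_i$ to $U_i$ and $R_i$. It is passive.

The second node of group $i$ now holds $D_i$ for $i\le t$ and $U_i$ for $i>t$. The patterns $Y_i$, with $1\le i<G$, come next:

- For $i\le t-2$, the only eligible committed template is $R_i'$, and $Y_i$ is passive.
- For $i=t-1$, the only eligible committed template is $R_i$, and $Y_i$ writes $R_i'$.
- For $i=t$, the eligible committed templates are $R_i$ and $U_{i+1}$. The latter costs less, and $Y_i$ writes $U_{i+1}'$.
- For $i>t$, the second node of group $i$ holds the subset template $U_i$ or $U_i'$. This costs less than $R_i$ and $U_{i+1}$, so $Y_i$ is passive.

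The resulting state is regular, so the helpers of the next list presentation leave it unchanged. If $t<G$, it satisfies (a) and (b) for $t+1$. This proves the claim.

In particular, $X_G$ changes the template of the node that codes it in list presentation $G$. Hence $\tau(X_G)\ge G$, and T3 follows from (3.3).

**Proof of T4.** A pattern cannot write a template $W$ that another node already holds. Otherwise $W$ would be an eligible subset template of that pattern, and Lemma 1 would give $|W|\le q|W|$.

So the committed nodes always hold distinct sets of size at most $n$. Their number is therefore at most $\sum_{k\le n}\binom Mk\le(eM/n)^n$. Each node is written at most $n$ times, because the sizes written to it decrease strictly and lie in $[n]$.

If nothing is written during some list presentation, then every pattern is passive in the current state, and nothing is written later. All writing thus ends within $n(eM/n)^n$ list presentations, and Lemma 2 gives T4. □

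The two sizes in T3 cannot in general be reduced to one. For lists of a single size, the 1990 bound survives beyond the boundary $\rho=q$.

**Theorem 3.** *Assume A1–A3 and $\rho>(1-1/L)^2$. If all patterns in the list have size $l$, then every pattern $I$ has $\tau(I)\le l$.*

**Proof.** Let $\theta$ be the common threshold, so that $\theta>q^2l$. Every committed template has size at least $\theta$. Hence, after the first list presentation, every pattern always has an eligible subset template.

Call a committed template *long* if its size is at least $\theta/q$. By Lemma 1, every template written after the first list presentation is long. From then on, long templates stay long, and other committed templates never change. Moreover, a pattern with a long subset template is passive, since otherwise Lemma 1 would give $\theta/q\le ql$.

Suppose that $I$ writes to node $j$ in list presentation $t\ge3$. Let $k$ be the node that coded $I$ in list presentation $t-1$, and let $V\subseteq I$ be its template just afterward. If $V$ were long, $I$ would be passive in list presentation $t$. So $V$ is not long. It follows that node $k$ held $V$ at both presentations of $I$, and that $j\ne k$.

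Templates only shrink, so node $j$ was eligible at both presentations. It came after $k$ in the search order at the first and before $k$ at the second. Its template must therefore have changed in between.

Apply this to the first change of node $j$ in list presentation $t$. We find that $j$ also changed in list presentation $t-1$. By induction, a node that changes in list presentation $t\ge2$ changes in each of the list presentations $2,\dots,t$. The sizes written to it are distinct integers between $\theta/q>1$ and $l$, so $t-1\le l-1$. Nothing is written after list presentation $l$, and Lemma 2 applies. □

We close this section by recording what Theorem 1 says about the course of learning. Assume A1–A4, and let $\theta_1<\dots<\theta_r$ be the distinct thresholds in the list. For $2\le x\le r$, the following properties hold from list presentation $x$ onward:

**P1:** Only patterns with threshold at least $\theta_x$ can be active.

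**P2:** Every pattern of size less than $\theta_x$ has direct access to a template that never changes again.

**P3:** No template of size less than $\theta_x$ is written.

**P4:** No template of size at most $\theta_x$ is altered.

P1 follows from T1, P2 follows from T2, and P3 and P4 follow from P1. After list presentation $r$ there is no learning at all.

Combining T2 with (2.4) gives the exact worst case. If $L(1-\rho)<1$ or $L\le1+1/n$, and if (2.2) holds, then the largest possible value of $\tau$ for a size-$l$ pattern, over all lists with sizes at most $n$, is $\min\{l,\lceil\rho n\rceil\}$.

## 4 Conclusion

For fast learning ART1 with enough category nodes, the curve $L(1-\rho)=1$ separates two kinds of worst-case behavior. When $L(1-\rho)<1$, every list is learned within $\lceil\rho(M-1)\rceil$ list presentations, and this number is attained for small initial traces. For each fixed pair with $L(1-\rho)>1$, the worst case is $2^{\Theta(M)}$ list presentations. The lists that show this have two pattern sizes and exponentially many patterns, so the growth is exponential in the dimension and not in the length of the list.

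Two cases are not settled here. On the curve itself, we proved the linear bound for arbitrary lists only when ties favor smaller templates. For lists of a single size, we have not determined the worst case when $\rho\le(1-1/L)^2$.
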